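# Real-Time Rejection under Random Arrivals: Traveling Salesman Problems and Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Requests arrive one at a time, and each must at once be accepted, or rejected at a penalty. The goal is to minimize the cost of serving the accepted requests plus the penalties paid. When the service cost is the length of a tour in a metric space and the order is adversarial, Jaillet and Lu showed that no deterministic algorithm has a constant competitive ratio. We study random arrivals.

For tours in any metric space and requests in random order, we give a $(1+2\sqrt2)$-competitive algorithm when the number $n$ of requests is known, and an $O(\log^* n)$-competitive one when it is not. Release dates add at most 3 to these ratios.

We then allow every monotone subadditive service cost, without limiting computation time. For independent requests with equal penalties, the ratio is an absolute constant: at most $3\ln 3$ when the distributions are known, and at most 144 with one sample from each. With arbitrary penalties, the best possible ratio is $\Theta(\ln n/\ln\ln n)$. One sample from each distribution suffices, and the lower bound holds for the asymmetric TSP. In random order, the best possible ratio is $\Theta(\ln n)$ for equal penalties. For arbitrary penalties and known $n$, it is $O(\ln n\ln\ln n)$.

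**key words:** online, competitive analysis, traveling salesman problem, random order, prophet inequality

## 1 Introduction

In the prize-collecting Traveling Salesman Problem (TSP), a server may skip a request by paying its penalty. Jaillet and Lu [8] introduced a *real-time* online version, in which every customer receives a final answer upon arrival. The route can still be planned afterwards, so the difficulty lies in the commitment itself. They proved that on general metric spaces this commitment costs a deterministic algorithm a factor $\Omega(\sqrt{\ln n})$.

Their adversary controls the order of the requests. We ask what immediate commitment costs when the arrivals are random. We answer this first for tours, and then for every service cost under which two sets of requests are never more expensive to serve together than separately. This class includes the asymmetric TSP, capacitated vehicle routing, Steiner forest, facility location, set cover and bin packing.

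### 1.1 Formal definitions of the problems

**Online Selection with Real-Time Rejection**

**Instance:** A universe of requests, each with a penalty $p(x)\in\mathbb R_+$, and a known service cost $f$ on finite sets of requests. The cost is finite, satisfies $f(\emptyset)=0$, and is *monotone* and *subadditive*:
$$f(S)\le f(S\cup S')\le f(S)+f(S').$$
In the *TSP*, each request has a location in a metric space with origin $o$ and distance $d$. The cost is the length $T(S)$ of a shortest tour through $o$ and the locations of $S$.

**Offline context:** The requests $X_1,\dots,X_n$ are all known in advance.

**Online context:** Request $X_t$ must be accepted or rejected before $X_{t+1}$ is revealed. We consider two versions.

- *Random order:* An adversary chooses a set of $n$ requests, which arrive in uniformly random order.
- *Independent:* The $X_t$ are independent, with finitely supported distributions $\mathcal D_t$. The algorithm is given either the distributions, or just one independent sample $X'_t$ from each.

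**Objective:** Minimize $f(\text{accepted requests})$ plus the total penalty of the rejected requests.

Release dates are treated in Section 3.4.

### 1.2 Our contributions

The table lists the competitive ratios that we prove.

| Service cost | Penalties | Random order | Independent |
|---|---|---|---|
| TSP | arbitrary | $1+2\sqrt2$ ($n$ known); $O(\log^*n)$ ($n$ unknown) | see [9] |
| monotone subadditive | equal | $\Theta(\ln n)$ | $3\ln3$ (known distributions); 144 (one sample) |
| monotone subadditive | arbitrary | $\Omega(\ln n)$; $O(\ln n\ln\ln n)$ ($n$ known) | $\Theta(\ln n/\ln\ln n)$ (one sample) |

The lower bounds hold for randomized algorithms that know $n$ and, in the independent version, the distributions. For the TSP, our decisions are deterministic and take polynomial time, and an exact solver is used only for routing. The algorithms for general costs are randomized and may take exponential time.

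The main tool for general costs uses no geometry and no relaxation of $f$. It distributes the accepted requests among a constant number of bins. A potential function bounds the cost of one bin together with the sum of the *squares* of the probabilities with which that bin declines requests. Offering each request to two bins turns these squares into a bound on the number of rejections. An information identity then shows that a single sample can stand in for the distributions.

### 1.3 Literature review

Besides their lower bound, Jaillet and Lu [8] give constant ratios on the line, and an $O(\sqrt{\ln n})$ ratio on general metric spaces when $n$ is known. Elmachtoub and Levi [4, 5] study real-time rejection for other service costs under adversarial order. In [4] they obtain polylogarithmic ratios by running a cost-sharing mechanism on the requests seen so far. Section 3 follows that pattern, with the moat process of Goemans and Williamson [6] in place of the mechanism.

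The closest work is that of MacRury, Miyake and Toriello [9]. They prove a ratio of $2+\sqrt2$ for the symmetric TSP with independent requests, arbitrary penalties and one sample. Like them, we scale penalties and use exchangeability. Our TSP algorithms need neither samples nor independence, but they do need random order. Our other results apply to costs with no metric structure.

Two neighboring problems behave differently. If a Steiner tree must itself be built online, the logarithmic lower bound survives random order [7]. If the goal is to maximize accepted value under a general downward-closed constraint, no constant ratio is possible even for independent 0–1 values [1, 11].

The use of squared probabilities in Section 4 is inspired by Talagrand's inequality on control by several points [13] and by the coupling proofs of Marton [10] and Dembo [3]. Measuring the information that an algorithm leaks about which member of a pair was sampled is an idea of Steinke and Zakynthinou [12]. Identity (3) below is due to Csiszár and Körner [2].

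**Outline:** Section 2 fixes notation, and Section 3 treats the TSP. General costs are considered in Section 4 for independent requests and in Section 5 for random order. Section 6 lists open questions.

## 2 Notations

We write $U_t=\{X_1,\dots,X_t\}$, $A+x=A\cup\{x\}$ and $p(S)=\sum_{x\in S}p(x)$. The offline optimum is
$$C_{\rm opt}=\min_{S\subseteq U_n}\{f(S)+p(U_n\setminus S)\}.$$
We let $S^*$ be a minimizer and put $P^*=p(U_n\setminus S^*)$. In the random order version, $S^*$ is fixed before the order is drawn. An algorithm is $c$-competitive if its expected cost is at most $c\,\mathbb E[C_{\rm opt}]$.

Requests of different periods are distinct objects, although they may share a location and a penalty. A period without a request is represented by the *null* request $\bot$. It is never counted as an element, so $A+\bot=A$ and $p(\bot)=0$. Penalties are *equal* if all non-null requests have the same penalty $w>0$.

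## 3 The TSP in Random Order

### 3.1 The moat process

Let $U$ be a finite set of requests with budgets $b(v)\ge0$, and give $o$ an infinite budget. The following process is that of [6], except that the cluster of the origin also grows.

The set $U+o$ is partitioned into *clusters*, initially singletons. Each cluster has a *reserve*, initially the budget of its point, and is *active* while its reserve is positive. Each point $v$ has a radius $\rho_v$, initially 0. An active cluster spends its reserve at unit rate, and the radii of its points grow at unit rate. When $\rho_u+\rho_v=d(u,v)$ for points in different clusters, we record the edge $uv$, merge the two clusters and add their reserves. Eventually one cluster remains.

A request *survives* in $(U,b)$ if its radius never stops growing. The set of survivors does not depend on the order of simultaneous mergers. Let $y_C$ be the time during which $C$ is an active cluster, and let $Y=\sum_{C\not\ni o}y_C$.

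**Lemma 1.** *If $U\subseteq U'$ and $b\le b'$ on $U$, then every survivor in $(U,b)$ survives in $(U',b')$.*

*Proof.* Run both processes together. We maintain two properties:

1. $\rho_v\le\rho'_v$ on $U+o$, so each cluster of the first process lies in a cluster of the second.
2. The reserve of a cluster $C'$ of the second process is at least the total reserve of the first-process clusters inside $C'$.

If one of those inner clusters is active, then so is $C'$. The radii in $C'$ then grow at unit rate, and the reserve of $C'$ is either infinite or falls no faster than the inner total. If no inner cluster is active, their radii are constant and their total reserve is zero. Mergers also preserve both properties. The first property gives the lemma. □

The next lemma adapts the standard primal-dual estimates of [6].

**Lemma 2.** *Let $V$ be the set of survivors in $(U,b)$. For every $S\subseteq U$:*

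*(i) $b(U\setminus V)\le Y\le T(S)/2+b(U\setminus S)$.*

*(ii) $T(V)\le T(S)+4b(U\setminus S)$, and $T(V)\le4Y$.*

*Proof.* The clusters form a laminar family. Each cluster $C\not\ni o$ satisfies $\sum_{C'\subseteq C}y_{C'}\le b(C)$, with equality if its reserve runs out. The maximal exhausted clusters are disjoint and cover $U\setminus V$. Hence $b(U\setminus V)\le Y$.

Call a cluster *free* if it is disjoint from $S+o$, and let $Y_S$ be the sum of $y_C$ over free clusters. Considering the maximal free clusters gives $Y_S\le b(U\setminus S)$. For any $u,v$, the clusters containing exactly one of them have total $y$-value at most $d(u,v)$. A tour through $S+o$ crosses at least twice every cluster that meets $S$ and misses $o$. So $Y-Y_S\le T(S)/2$, which proves (i).

For (ii), examine the recorded edges in reverse order. Delete an edge whenever all survivors remain connected to $S+o$ without it. Let $F$ be the resulting forest.

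Fix a time and contract the current clusters. The edges of $F$ between clusters were recorded after all the recorded edges inside clusters, so each of them is still indispensable. Hence every nontrivial component of the contracted forest has exactly one cluster that is not free. Moreover, each free leaf contains a survivor and is therefore active.

A component with $k$ free clusters has degree sum $2k$, and its inactive free clusters have degree at least 2. So the total degree of its active clusters is at most twice its number of active free clusters. Integrating over time shows that $F$ has length at most $2Y_S$. Doubling $F$ gives $T(V)\le T(S)+4Y_S$. Both claims follow, the second with $S=\emptyset$. □

### 3.2 A constant-competitive algorithm when $n$ is known

Early requests carry only a small share of the penalties that the offline solution pays. We can therefore afford to exaggerate their penalties. We call the resulting algorithm BAG, for "Boost And Grow".

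**Algorithm 1** (BAG).

0. *Let $\lambda_t=\sqrt{n/(8t)}$ for $1\le t\le n$.*
1. *When $X_t$ arrives, give it the permanent budget $b(X_t)=\lambda_tp(X_t)$.*
2. *Accept $X_t$ if and only if it survives in $(U_t,b)$.*

**Theorem 1.** *For the TSP in random order with $n$ known, BAG is $(1+2\sqrt2)$-competitive on every metric space.*

*Proof.* Write $T^*=T(S^*)$. By Lemma 1, every accepted request survives in $(U_n,b)$. By Lemma 2(ii) and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, the expected tour length is at most
$$T^*+4\sum_t\lambda_t\frac{P^*}{n}\le T^*+2\sqrt2\,P^*.$$

On $U_t$ we have $b\ge\lambda_tp$. So, by Lemma 1, a rejected $X_t$ does not survive in $(U_t,\lambda_tp)$. That process depends only on the set $U_t$, and given this set, $X_t$ is uniform in it. By Lemma 2(i) with $S=S^*\cap U_t$, the expected penalty paid in period $t$ is at most
$$\frac1t\left(\frac{T^*}{2\lambda_t}+\mathbb E\,p(U_t\setminus S^*)\right)=\frac{T^*}{2t\lambda_t}+\frac{P^*}{n}.$$
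These terms sum to at most $2\sqrt2\,T^*+P^*$. Adding the two bounds proves the theorem. □

### 3.3 An $O(\log^*n)$-competitive algorithm when $n$ is unknown

Let $\Lambda_0=1$ and $\Lambda_{k+1}=2^{\Lambda_k}$. Let $K_t$ be the least $k\ge1$ with $\Lambda_k\ge t$, so that $K_n=\log^*n$ for $n\ge2$. Write $V_{k,t}$ and $Y_{k,t}$ for the survivors and the value of $Y$ in $(U_t,\Lambda_kp)$. The algorithm uses a large boost only when past penalties can pay for it.

**Algorithm 2** (BAG-tower).

0. *Initialization: $\alpha=0$.*
1. *Accept $X_t$ if $X_t\in V_{0,t}$, or if $X_t\in V_{k,t}$ and $Y_{k,t}\le\alpha$ for some $1\le k\le K_t$.*
2. *Otherwise reject $X_t$ and add $p(X_t)/K_t$ to $\alpha$.*

**Theorem 2.** *For the TSP in random order, BAG-tower is $O(\log^*n)$-competitive on every metric space, without knowing $n$.*

*Proof.* Write $G=C_{\rm opt}$ and $K=K_n$, and let $\bar\alpha$ be the final value of $\alpha$. The penalties paid total at most $K\bar\alpha$. By Lemma 1, the requests accepted through a given $k$ all lie in $V_{k,t}$, where $t$ is the last period in which $k$ was used. Lemma 2(i) gives $Y_{0,t}\le G$. By Lemma 2(ii), the total cost is then at most $4G+5K\bar\alpha$. It suffices to show that $\mathbb E\bar\alpha\le27G$.

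Call a rejection *late* if $\alpha\ge2G$ just before it. Every rejected request has penalty at most $Y_{0,t}\le G$, so the other rejections contribute at most $3G$ to $\bar\alpha$. Let $e_t$ be the expected penalty paid for a late rejection in period $t$.

Fix $0\le k\le K_t$ and condition on $U_t$. There are two cases.

1. If $\Lambda_kp(U_t\setminus S^*)\le G$, then $Y_{k,t}\le2G$, and a late rejection requires $X_t\notin V_{k,t}$. By Lemma 2(i), its conditional expected penalty is at most $2G/(t\Lambda_k)$.
2. Otherwise we use $X_t\notin V_{0,t}$, which gives the bound $G/t$. By Markov's inequality, this case has probability at most $\Lambda_kt/n$.

Hence $e_t\le G\,(2/(t\Lambda_k)+\Lambda_k/n)$.

Divide the periods into blocks $j=0,\dots,K$, where block $j$ consists of the $t$ with $n/\Lambda_{j+1}<t\le n/\Lambda_j$. In block $j$, take $k=\min\{j,K_t\}$. Since $\Lambda_{K_t}\ge t$,
$$\frac{e_t}{G}\le\frac2{t^2}+\frac2{t\Lambda_j}+\frac{\Lambda_j}{n}$$
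(if $G=0$, then $e_t=0$). Over block $j$, we have $\sum1/t\le1+\ln\Lambda_{j+1}\le2\Lambda_j$. So the last two terms sum to at most 5 in each block.

If $j\le K-3$, then $t>n/\Lambda_{K-2}>\Lambda_{K-1}/\Lambda_{K-2}\ge\Lambda_{K-2}$, and so $K_t\ge K-1$. After division by $K_t$, these blocks contribute at most 5 in total. The at most three remaining blocks contribute at most 15, and $\sum2/t^2\le4$. Thus $\sum_te_t/K_t\le24G$, and $\mathbb E\bar\alpha\le27G$. □

### 3.4 Release dates

In the model of [8], the $t$-th arrival has a release date $r_t$, where $r_1\le\dots\le r_n$. The server moves at unit speed, and the makespan replaces the tour length. We keep the dates fixed and permute the locations and penalties together. The following is a variant of Lemma 12 of [8].

**Lemma 3.** *A $c$-competitive algorithm for the TSP without release dates yields a $(c+3)$-competitive algorithm with release dates.*

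*Proof.* Let $C'\ge C_{\rm opt}$ be the optimum with release dates. Put $h_0=r_0=0$ and $h_t=\min\{r_t,h_{t-1}+p(X_t)\}$. This sequence is nondecreasing. If $k$ is the largest index served offline, or 0 if there is none, then $h_n\le r_k+\sum_{t>k}p(X_t)\le C'$.

Simulate the given algorithm on all requests, and follow its decision except that $X_t$ is rejected whenever $h_t<r_t$. Such a request has penalty $h_t-h_{t-1}$, so the extra penalties total at most $C'$. Every accepted request has $r_t=h_t\le C'$.

After each acceptance, the server returns to the origin, which takes time at most $r_t$. It then starts a shortest tour through all accepted requests. The makespan exceeds the final tour length by at most $2C'$. □

## 4 Subadditive Costs with Independent Requests

Under adversarial order, general costs are much harder than tours, even with equal penalties. Let each request have penalty $n^{-1/2}$ and be *bad* independently with probability $n^{-1/2}$. Label it with the statuses of its predecessors only. Let $f$ count the sets needed to cover the requests, where within one set only the latest request may be bad. Bad requests need separate sets, so any algorithm pays at least $\sqrt n$ in expectation, while $\mathbb E[C_{\rm opt}]\le2$.

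### 4.1 Lower bound on competitive ratios

**Theorem 3.** *With independent requests and arbitrary penalties, every online algorithm has ratio $\Omega(\ln n/\ln\ln n)$. This holds even for known distributions and the asymmetric TSP.*

*Proof.* Fix an integer $J\ge2$, and put $\varepsilon=J^{-3}$ and $g=4J^5$. Take a complete $g$-ary tree with its leaves at level 1 and its root at level $J+1$. Let $N_j$ be the number of nodes at level $j$.

There is one period for each non-root node, in order of increasing level, so $n\le2g^J$. A node is *present* with probability $\varepsilon$, and otherwise its period is null. At level $j$ the penalty is $J/(\varepsilon N_j)$. Let $f(S)$ be the largest number of nodes of $S$ on a path from the root to a leaf.

This is an asymmetric tour length. Draw the tree in the plane, and write $u\prec v$ if all leaves below $u$ lie to the left of all leaves below $v$. Put $d(u,v)=0$ if $u\prec v$ or $v=o$, and let all other distances between distinct points be 1. The triangle inequality holds. The shortest tour through $S$ has length equal to the least number of $\prec$-chains covering $S$, which is $f(S)$.

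Serving the present nodes that have no present ancestor costs at most 1. The expected penalty of the others is at most $J\cdot J\varepsilon$ per level. Hence $\mathbb E[C_{\rm opt}]\le2$.

Now fix an algorithm. Call every leaf *ready*, and call another node ready if it has a child that is ready, present and accepted. Let $u_j$ be the expected fraction of level-$j$ nodes that are not ready. Let $P_j$ be the expected penalty paid at level $j$.

Consider a node $v$ at level $j+1$. Suppose that it has $k$ ready children, of which $H$ are present, and that $R$ of its present children are rejected. If $v$ is not ready, then $R\ge H$. Therefore
$$\mathbf 1[v\text{ is not ready}]\le\Big(1-\frac kg\Big)+\frac{|H-\varepsilon k|}{\varepsilon g}+\frac R{\varepsilon g}.$$
The readiness of the children is settled before level $j$ is revealed. So $H$ is binomial given $k$, and $\mathbb E|H-\varepsilon k|\le\sqrt{\varepsilon g}$. Averaging over $v$ gives
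$$u_{j+1}\le u_j+\frac1{2J}+\frac{P_j}{J}.$$
With $P=\sum_jP_j$, we obtain $u_{J+1}\le1/2+P/J$. If the root is ready, the service cost is $J$. The expected total cost is thus at least $J(1-u_{J+1})+P\ge J/2$. The ratio is at least $J/4=\Omega(\ln n/\ln\ln n)$. □

### 4.2 Equal penalties and known distributions

We call the next algorithm TOFF, for "Two OFFers". It has an integer parameter $q\ge3$ and a real parameter $\tau>0$. Put $\theta=2/q$.

Let $F_t$ be a random set that represents the future. For each $s>t$, independently with probability $\theta$, it contains one request of period $s$. In the *distribution version*, that request is a fresh draw from $\mathcal D_s$. In the *sample version*, it is the given sample $X'_s$. Define
$$Z_t(A)=\mathbb E_{F_t}\big[e^{-f(A\cup F_t)/\tau}\big],\qquad \delta_t(A,x)=1-\frac{Z_t(A+x)}{Z_t(A)}.$$
Since $f$ is monotone, $0\le\delta_t(A,x)<1$.

**Algorithm 3** (TOFF).

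0. *Initialization: $q$ empty bins.*
1. *Offer $X_t$ to a uniformly random pair of distinct bins.*
2. *The two bins respond independently. A bin with content $A$ declines with probability $\delta_t(A,X_t)$, and otherwise adds $X_t$ to its content.*
3. *Reject $X_t$ if both bins decline, and accept it otherwise.*

Run TOFF for $m$ periods, and let $A_t$ be the content of the first bin after period $t$. Put
$$\Phi_t=-\ln Z_t(A_t),\qquad\delta_t=\delta_t(A_{t-1},X_t),\qquad\Sigma=\sum_{t\le m}\mathbb E[\delta_t^2].$$
In the sample version, let $\delta'_t=\delta_t(A_{t-1},X'_t)$. In the distribution version, let $\delta'_t$ be the average of $\delta_t(A_{t-1},x)$ over $x\sim\mathcal D_t$.

**Lemma 4.** *The expected number of rejections is at most $\Sigma$, and the accepted set $\mathcal A$ satisfies*
$$\mathbb Ef(\mathcal A)+\tau\Sigma\le q\tau\,\mathbb E\Phi_0+2\tau\sum_{t\le m}\mathbb E[\delta_t-\delta'_t].$$

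*Proof.* The product of two declining probabilities is at most the average of their squares. The pair of bins is uniform and the bins are symmetric, so $X_t$ is rejected with probability at most $\mathbb E[\delta_t^2]$.

Conditioning on the contribution of period $t$ to $F_{t-1}$ gives
$$Z_{t-1}(A_{t-1})=(1-\theta\delta'_t)\,Z_t(A_{t-1}).$$
The first bin takes $X_t$ with probability $\theta(1-\delta_t)$, and doing so multiplies $Z_t$ by $1-\delta_t$. Since $-(1-z)\ln(1-z)\le z-z^2/2$ on $[0,1)$,
$$\mathbb E[\Phi_t-\Phi_{t-1}]=\mathbb E\big[\ln(1-\theta\delta'_t)-\theta(1-\delta_t)\ln(1-\delta_t)\big]\le\theta\,\mathbb E\big[\delta_t-\delta'_t-\delta_t^2/2\big].$$
Monotonicity gives $f(A_m)\le\tau\Phi_m$. Subadditivity and symmetry give $\mathbb Ef(\mathcal A)\le q\,\mathbb Ef(A_m)$. Sum over $t$, multiply by $q\tau$, and use $q\theta=2$. □

It remains to bound $\Phi_0$. Let $F$ contain each element of a set $X$ independently with probability $\theta$. For any $S\subseteq X$, considering the event $F\subseteq S$ gives
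$$-\ln\mathbb E_F\big[e^{-f(F)/\tau}\big]\le\frac{f(S)}\tau+|X\setminus S|\ln\frac1{1-\theta}.\tag{1}$$

**Theorem 4.** *For independent requests with known distributions and equal penalties $w$, TOFF with $q=3$ and $\tau=w$ is $3\ln3$-competitive for every monotone subadditive cost.*

*Proof.* Since $X_t$ is independent of $A_{t-1}$, we have $\mathbb E[\delta_t-\delta'_t]=0$. By Lemma 4, the expected cost is at most $3w\Phi_0$. The set $F_0$ is distributed as a random subset of $U_n$ with $\theta=2/3$. So Jensen's inequality and (1) give
$$w\Phi_0\le\mathbb E[f(S^*)+P^*\ln3]\le\ln3\cdot\mathbb E[C_{\rm opt}].\qquad\square$$

### 4.3 Equal penalties and one sample

In the sample version, $A_{t-1}$ depends on $X'_t$. The bin may therefore suit the sample better than the real request, and $\mathbb E[\delta_t-\delta'_t]$ need not vanish. We show that this error is absorbed by $\Sigma$.

A *paired instance* consists of fixed pairs $(x_t^+,x_t^-)$ for $t\le m$, and independent uniform signs $\xi_t$. The real request is $X_t=x_t^{\xi_t}$, and the sample is $X'_t=x_t^{-\xi_t}$. There may be further fixed samples with indices above $m$. We write $X'$ for the set of all samples. The algorithm is told neither the pairs nor $m$.

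**Lemma 5.** *On a paired instance with $q=144$, we have $\sum_t\mathbb E[\delta_t-\delta'_t]\le\frac38\Sigma$.*

*Proof.* Let $W_t=\xi_t$ if the first bin takes $X_t$, and let $W_t=0$ otherwise. Put $\mathcal H_t=(W_{<t},\xi_{>t})$. Then $\mathcal H_t$ determines $A_{t-1}$ and $Z_t$, and hence the two numbers $\delta_\pm=\delta_t(A_{t-1},x_t^\pm)$. Define $\eta_t$ and $D_t$ by
$$\Pr(\xi_t=+\mid\mathcal H_t)=\frac{1+\eta_t}2,\qquad D_t=\mathbb E[\delta_t^2\mid\mathcal H_t]=\frac{1+\eta_t}2\delta_+^2+\frac{1-\eta_t}2\delta_-^2.$$
In pointwise estimates we may assume $\eta_t\ge0$, by symmetry. We then have
$$\mathbb E[\delta_t-\delta'_t\mid\mathcal H_t]=\eta_t(\delta_+-\delta_-)\le\eta_t\sqrt{2D_t}\le2\eta_t^2+D_t/4.\tag{2}$$

We next bound $\sum_t\mathbb E\eta_t^2$. Let $I_t=I(W_{\le t};\xi_{>t})$ denote mutual information, in nats. By the chain rule,
$$I_{t-1}=I(W_{<t};\xi_{>t})+I(W_{<t};\xi_t\mid\xi_{>t}),$$
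$$I_t=I(W_{<t};\xi_{>t})+I(W_t;\xi_{>t}\mid W_{<t}).$$
Since $I_0=I_m=0$, it follows that
$$\sum_tI(W_{<t};\xi_t\mid\xi_{>t})=\sum_tI(W_t;\xi_{>t}\mid W_{<t}).\tag{3}$$

The $t$-th term on the left is the expected relative entropy of the law of $\xi_t$ given $\mathcal H_t$, with respect to a uniform sign. By Pinsker's inequality, it is at least $\mathbb E\eta_t^2/2$.

The $t$-th term on the right is at most the expected relative entropy of the law of $W_t$ given $\mathcal H_t$, with respect to any fixed law. We choose the law $(\theta/2,\theta/2,1-\theta)$ on $(+,-,0)$, and bound relative entropy by the $\chi^2$-divergence. Given $\mathcal H_t$, the value $\pm$ has probability $\frac\theta2(1\pm\eta_t)(1-\delta_\pm)$. Hence
$$\chi^2=\frac\theta2\Big[\big(\eta_t-(1+\eta_t)\delta_+\big)^2+\big(\eta_t+(1-\eta_t)\delta_-\big)^2\Big]+\frac{\theta^2}{1-\theta}\,\mathbb E[\delta_t\mid\mathcal H_t]^2.$$
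The first square is at most $\eta_t^2+2(1+\eta_t)\delta_+^2$. The second is at most $2\eta_t^2+2(1-\eta_t)\delta_-^2$. The last is at most $D_t$. With $\theta=1/72$, this gives
$$\chi^2\le\frac\theta2(3\eta_t^2+4D_t)+\frac{\theta^2}{1-\theta}D_t\le\frac{\eta_t^2}{48}+\frac{D_t}{35}.$$

Substituting in (3) yields $\frac{23}{48}\sum_t\mathbb E\eta_t^2\le\Sigma/35$, and so $\sum_t\mathbb E\eta_t^2\le\Sigma/16$. Summing (2) now gives the bound $\Sigma/8+\Sigma/4$. □

**Lemma 6.** *Let $w>0$. On a paired instance, TOFF with $q=144$ and $\tau=4w$ satisfies*
$$\mathbb E\big[f(\mathcal A)+w\cdot\#\text{rejections}\big]\le\mathbb E\min_{S\subseteq X'}\big\{144f(S)+9w|X'\setminus S|\big\}.$$

*Proof.* Lemmas 4 and 5 give $\mathbb Ef(\mathcal A)+\tau\Sigma/4\le q\tau\,\mathbb E\Phi_0$. Apply (1) with $X=X'$, and note that $576\ln(72/71)<9$. □

**Theorem 5.** *For independent requests with equal penalties and one sample from each distribution, TOFF with the parameters of Lemma 6 is 144-competitive for every monotone subadditive cost.*

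*Proof.* Draw $x_t^+$ and $x_t^-$ independently from $\mathcal D_t$, and let a uniform sign decide which is real. This produces the correct joint law of requests and samples. Given the draws, we have a paired instance. By Lemma 6, the expected cost is at most 144 times the expected offline optimum of $X'$, and $X'$ has the same law as $U_n$. □

### 4.4 A best possible algorithm for arbitrary penalties

Call a request *regular* if $0<p(x)<f(\{x\})$. Given a base $B\ge2$, *class* $j\in\mathbb Z$ consists of the regular requests with $B^{j-1}<p(x)\le B^j$.

**Algorithm 4** (TOFF-class).

0. *For each class $j$, keep a copy of the sample version of TOFF with $q=144$ and $\tau=4B^j$. This copy treats all requests and samples outside class $j$ as null.*
1. *If $X_t$ is not regular, accept it when $p(X_t)\ge f(\{X_t\})$ and reject it otherwise.*
2. *If $X_t$ is regular, follow the decision of the copy for its class.*

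Step 1 rejects only requests with zero penalty. Those that it accepts can be served at cost at most $f(S^*)+P^*$, by serving the ones outside $S^*$ individually. So Step 1 costs at most $C_{\rm opt}$ in total.

**Lemma 7.** *Consider a paired instance with at most $n$ samples. Let $S\subseteq X'$ and $G\ge f(S)+p(X'\setminus S)$, both possibly depending on the samples. The expected cost of TOFF-class on regular requests is at most*
$$\mathbb E\big[(144\log_Bn+297)\,G+9B\,p(X'\setminus S)\big].$$

*Proof.* By subadditivity, we may add the bounds of Lemma 6 over the classes, with $w=B^j$ for class $j$. Fix the samples. Classes with no sample contribute zero to the sum of the minima.

For the classes with $B^j\le G/n$, choose the empty set in the minimum. They contribute at most $9G$ in total.

Every regular sample has penalty at most $G$. This is clear outside $S$, and for $x\in S$ we have $p(x)<f(\{x\})\le f(S)$. So each remaining class with a sample satisfies $G/n<B^j<BG$, and there are at most $\log_Bn+2$ such classes. For each, choose its intersection with $S$. Together they contribute at most $144(\log_Bn+2)G+9B\,p(X'\setminus S)$. □

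**Theorem 6.** *For independent requests with arbitrary penalties and one sample from each distribution, TOFF-class with $B=\max\{2,\sqrt{\ln n}\}$ is $O(\ln n/\ln\ln n)$-competitive for every monotone subadditive cost. This order is best possible.*

*Proof.* Pair the requests and samples as in Theorem 5. Apply Lemma 7 with an optimal solution $S$ for $X'$ and its value $G$. Including Step 1, the ratio is at most $144\log_Bn+9B+298$. Theorem 3 gives the matching lower bound. □

## 5 Subadditive Costs in Random Order

### 5.1 Lower bound on competitive ratios

Theorem 1 does not extend to all subadditive costs. In the construction below, each doubling of the number of arrivals reveals a new group of requests that should have been rejected. Shamir's polynomial secret sharing hides the group until then, even though $f$ is known.

**Theorem 7.** *For monotone subadditive costs in random order, every online algorithm has ratio $\Omega(\ln n)$, even with equal penalties and $n$ known.*

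*Proof.* Fix $J\ge1$, and put $M=J2^J$. For $1\le i\le J$, let $k_i=2^{i+1}M$ and $t_i=Mk_i$. An instance has $M$ groups of $k_J$ requests, so $n=t_J=2^{O(J)}$. Every penalty is $w=1/(2t_1)$.

Work over a prime field with more than $k_J$ elements. Draw $c_1,\dots,c_J$ independently and uniformly from $\{1,\dots,M\}$. For each group $c$ and each $i$, independently draw a uniform polynomial $\varphi_{c,i}$ of degree at most $2k_i$ with $\varphi_{c,i}(0)=c_i$. The $z$-th request of group $c$, for $1\le z\le k_J$, is the tuple
$$(c,\ z,\ \varphi_{c,1}(z),\dots,\varphi_{c,J}(z)).$$
The universe is the union of all these instances.

Call a subset $S$ of an instance a *load* if the following holds for every $i$: if $S$ has more than $2k_i$ requests in some group, then it has none in group $c_i$. More than $2k_i$ requests of one group determine $c_i$, so this property does not depend on which instance contains $S$. Let $f(S)$ be the least number of loads covering $S$. This is a single monotone subadditive function on the universe.

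The requests outside groups $c_1,\dots,c_J$ form a load. Hence $C_{\rm opt}\le1+wJk_J\le2$.

The number of requests of a given group among the first $t_i$ arrivals has mean $k_i$ and variance at most $k_i$. By Chebyshev's inequality, these numbers are at most $2k_i$ for all groups and all $i$ with probability at least $1-M\sum_i1/k_i\ge1/2$. Fix an order of the pairs $(c,z)$ with this property.

The first $t_i$ arrivals reveal at most $2k_i$ values of each $\varphi_{c,i}$, all at nonzero points. These values are uniform whatever $c_i$ is. So the first $t_i$ decisions are independent of $c_i$. Let $N_i$ count the requests of group $c_i$ accepted among the first $t_i$ arrivals, and let $R$ be the total number of rejections. Then
$$\mathbb E[N_i/k_i]\ge1-\mathbb E[R]/t_i.$$

For each $i$, add weight $1/k_i$ to each of those $N_i$ requests. Consider a load of positive weight, and let $\ell$ be the least index such that the load meets group $c_\ell$. It has at most $2k_\ell$ requests in every group, so its weight is at most $\sum_{i\ge\ell}2k_\ell/k_i\le4$. Loads are closed under taking subsets, so a cover of the accepted set $\mathcal A$ may be taken inside the instance. Therefore
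$$\mathbb Ef(\mathcal A)\ge\frac14\sum_i\Big(1-\frac{\mathbb E[R]}{t_i}\Big)\ge\frac J4-w\,\mathbb E[R].$$
Averaging over orders, the expected cost is at least $J/8$. Some instance thus has ratio at least $J/16=\Omega(\ln n)$. □

### 5.2 Online algorithms

In random order, the past serves as the sample.

**Algorithm 5** (TOFF-phase).

0. *Accept $X_1$ if and only if $p(X_1)\ge f(\{X_1\})$.*
1. *Phase $i\ge0$ consists of periods $2^i+1,\dots,2^{i+1}$, or ends earlier if the requests run out. Its samples are $X_1,\dots,X_{2^i}$, in this order.*
2. *For equal penalties, run a new copy of TOFF in each phase, with the parameters of Lemma 6. For arbitrary penalties, run a new copy of TOFF-class with base $B_i=2\sqrt{n/2^i}$.*

**Theorem 8.** *Consider any monotone subadditive cost and requests in random order. With equal penalties, TOFF-phase is $O(\ln n)$-competitive without knowing $n$, and this order is best possible. With arbitrary penalties and $n$ known, it is $O(\ln n\ln\ln n)$-competitive.*

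*Proof.* The first request costs at most $C_{\rm opt}$, and there are $L=\lceil\log_2n\rceil$ phases.

Suppose that phase $i$ has $m$ periods. Condition on the unordered pairs $\{X_t,X_{2^i+t}\}$ for $t\le m$, and on the requests in all other positions. The orders within the pairs are independent and uniform, so the phase is a paired instance.

For equal penalties, Lemma 6 with $S=S^*\cap X'$ bounds the expected cost of each phase by $144C_{\rm opt}$. By subadditivity, the ratio is at most $1+144L$. Theorem 7 gives the matching lower bound.

For arbitrary penalties, the non-regular requests of all phases together cost at most $C_{\rm opt}$. Apply Lemma 7 with $S=S^*\cap X'$ and $G=C_{\rm opt}$. Since $\mathbb E\,p(X'\setminus S)=2^iP^*/n$, the regular requests of phase $i$ have expected cost at most
$$\big(144\log_{B_i}n+297+18\sqrt{2^i/n}\big)\,C_{\rm opt}.$$
Put $h=L-1-i$. Then $n/2^i\ge2^h$, so $\log_{B_i}n\le2L/(h+2)$. Summing over $0\le h<L$ gives a ratio of $O(L\ln L)$. □

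## 6 Conclusions

For tours in a metric space, random order and knowledge of $n$ reduce the price of immediate commitment to a constant. For independent requests with equal penalties, the price is constant for every monotone subadditive cost. Theorems 3 and 7 show that the second statement fails if the penalties are arbitrary, or if independence is replaced by random order.

Three questions remain. We do not know whether the factor $\log^*n$ in Theorem 2 is necessary. For arbitrary penalties in random order, a factor $\ln\ln n$ separates Theorems 7 and 8. Finally, TOFF evaluates exponential averages of $f$, and it would be useful to obtain similar guarantees in polynomial time from an approximation algorithm for the offline problem.

## References

[1] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *Proceedings of SODA*, 2007.

[2] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24:339–348, 1978.

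[3] A. Dembo. Information inequalities and concentration of measure. *Annals of Probability*, 25:927–939, 1997.

[4] A. N. Elmachtoub and R. Levi. From cost sharing mechanisms to online selection problems. *Mathematics of Operations Research*, 40(3):542–557, 2015.

[5] A. N. Elmachtoub and R. Levi. Supply chain management with online customer selection. *Operations Research*, 64(2):458–473, 2016.

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

[7] A. Gupta and S. Singla. Random-order models. In *Beyond the Worst-Case Analysis of Algorithms*. Cambridge University Press, 2021.

[8] P. Jaillet and X. Lu. Online traveling salesman problems with rejection options. *Networks*, 64:84–95, 2014.

[9] C. MacRury, T. Miyake, and A. Toriello. Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.

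[10] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.

[11] A. Rubinstein. Beyond matroids: secretary problem and prophet inequality with general constraints. In *Proceedings of STOC*, 2016.

[12] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Proceedings of COLT*, 2020.

[13] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
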